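# The Lasso under a Tomographic Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Rohe and Yu studied the sign consistency of the Lasso under Poisson-like noise. Their motivation was emission tomography, but they did not examine the design matrix of a scanner. This paper determines how far their conditions can be weakened for such a design, in a planar model with $p$ pixels and narrow sensors.

The Irrepresentable Condition turns out to hold for *every* support, however large. Its smallest margin over supports of size $q\le p/40$ has order $1/\min(q,\sqrt p)$. For images with $q$ equally bright pixels and $\log^2p\le q\le p/40$, the Lasso needs, in the worst case, an expected count per pixel of exact order
$$\min(q^2,p)\,\sqrt q\,\log q .$$
The lower bound holds even if an oracle chooses the penalty after seeing the data. For Poisson counts, the best estimator needs only order $\sqrt q\log q$. The Lasso also does worse than under homoscedastic noise with the same average variance, by a factor of order at least $\sqrt{p/q}$. The proofs rest on an exact maximum principle for the Gram matrix of the scanner.

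## 1 Introduction

The Lasso (Tibshirani, 1996) selects variables by penalized least squares. Whether it selects the right ones depends on the design, through the Irrepresentable Condition, and on the noise. Jia, Rohe and Yu (2010), abbreviated JRY, considered noise whose variance is proportional to the mean, as in positron emission tomography (PET). They gave conditions for sign consistency and concluded that the Lasso is robust to such noise. Their deterministic designs are assumed to satisfy the Irrepresentable Condition, and their random and simulated designs are Gaussian. This paper asks what happens when the design also comes from tomography.

Let the pixels be the $p=N^2$ points of $\{-\lfloor N/2\rfloor,\dots,\lceil N/2\rceil-1\}^2$. An image is a vector $\beta^*\ge0$ of activities located at these points. Its support is $S$, with $q=\#S$ and $0<q<p$, and its smallest nonzero entry is $M$. Sensor $i$ records the activity in a strip of half-width $r$:
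$$X_{ij}=1\{|\langle j,\omega_{\theta_i}\rangle-s_i|\le r\},\qquad \omega_\theta=(\cos\theta,\sin\theta),\qquad i=1,\dots,n. \tag{1}$$
Except in Example 3, $r\in(0,1/8]$ is fixed, so a strip is at most a quarter of the pixel spacing wide.

Write $\mu=X\beta^*$ and $Y=\mu+\epsilon$. The responses are independent given $X$ and follow one of two laws:
$$\text{(G)}\quad Y_i\sim N(\mu_i,\sigma^2\mu_i),\qquad\qquad \text{(P)}\quad Y_i/\sigma^2\sim\text{Poisson}(\mu_i/\sigma^2).$$
Model (G) is the Poisson-like model of JRY, and (P) is the count model that it imitates. Let $m$ be the nominal number of strips through a pixel, made precise in Section 2. The Lasso estimate is
$$\hat\beta(\lambda)\in\arg\min_\beta\ \frac1{2m}\|Y-X\beta\|_2^2+\lambda\|\beta\|_1 .$$

### 1.1 Overview of Previous Work

Tropp (2006), Zhao and Yu (2006) and Wainwright (2009), among others, established the role of the Irrepresentable Condition. For deterministic designs it is usually verified through bounds on coherence. In tomography, correlations decay like the inverse of distance and are not summable. Such bounds therefore cover all supports of size $q$ only when $q$ is bounded.

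Duan et al. (2011) related diagonal dominance of the inverse Gram matrix to monotone Lasso paths. Dellacherie, Martínez and San Martín (2014) describe how matrices of this kind arise in potential theory. Meinshausen and Yu (2009) showed that thresholding can repair the Lasso's selection errors. Kelner et al. (2021) obtained lower bounds for the Lasso from Gaussian graphical designs.

For Poisson data, Rohban et al. (2015) and Jiang et al. (2015) bound estimation error, and Gomtsyan et al. (2023) prove sign consistency under a logarithmic link. For tomography, Johnstone and Silverman (1990) found minimax rates for smooth images. Petra and Schnörr (2014) studied noiseless recovery of random sparse images. Alberti et al. (2023) proved stable recovery of wavelet-sparse images from few angles. I know of no earlier result that verifies the Irrepresentable Condition for arbitrary supports under (1), or that finds the count at which the Lasso becomes sign consistent.

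### 1.2 The Contributions in this Paper

Write $\hat\beta=_s\beta^*$ when the two vectors have the same sign, including zero, in every coordinate. An estimator is **sign consistent** if this has probability tending to one.

**Definition 1.** An image is **flat** if $\beta^*=M\mathbf 1_S$. Its **dose** is $T=mM/\sigma^2$.

Under (P), the dose is the nominal expected count from one active pixel. Throughout,
$$\ell=\min(q,\sqrt p).$$
The letters $c,C,q_0$ denote positive constants that depend only on $r$ and may change between occurrences.

There are three main results.

1. Every support satisfies the Irrepresentable Condition with margin at least $c/\ell$, and this order is attained.
2. The Lasso's worst-case dose has exact order $\ell^2\sqrt q\log q$, under both (G) and (P).
3. Under (P), the minimax dose has exact order $\sqrt q\log q$. So the Lasso loses a factor of order $\min(q^2,p)$.

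The starting point is the classical fact that projection followed by back-projection is convolution with $1/|x|$ (Natterer, 1986). This is the Newton kernel of $\mathbb R^3$, so the Irrepresentable Condition is a discrete form of the maximum principle of electrostatics. Discretization can destroy that principle, as Example 3 shows. The first new step is to prove that it survives exactly for narrow strips. The second is to build a set of $O(\rho)$ pixels that shields its center as well as a solid disc of radius $\rho$ does. The passage from these facts to sign consistency follows the primal-dual argument of Wainwright (2009) and JRY. The lower bounds use the standard second moment method.

Section 2 treats deterministic sensors and Section 3 treats random sensors. Section 4 gives three examples and Section 5 concludes. Proofs are in the Appendix.

## 2 Deterministic Design

A scanner that samples all strips evenly has the normalized Gram matrix
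$$G_{jk}=\frac1\pi\int_0^\pi\Big(1-\frac{|\langle j-k,\omega_\theta\rangle|}{2r}\Big)_+d\theta . \tag{2}$$
This is the fraction of strips through $j$ that also contain $k$. For a matrix, $\|\cdot\|$ denotes the largest absolute row sum. For a nonempty set $S$, define
$$H=G_{S^cS}G_{SS}^{-1},\qquad e=G_{SS}^{-1}\mathbf 1,\qquad \operatorname{cap}(S)=\sum_{k\in S}e_k,$$
$$\eta_j=1-(H\mathbf 1)_j\quad(j\notin S),\qquad \eta=\min_{j\notin S}\eta_j .$$
The Irrepresentable Condition for a nonnegative image says that $\|H\mathbf 1\|_\infty<1$.

**Theorem 1.**

*(a) For every nonempty $S$, $\|G_{SS}^{-1}\|\le3$ and $0\le e_k\le1$. If $q<p$, then $H$ has nonnegative entries and*
$$1-\|H\|=\eta\ \ge\ \frac c{\operatorname{cap}(S)},\qquad \operatorname{cap}(S)\le C\ell .$$

*(b) If $q_0\le q\le p/40$, some $S$ of size $q$ has $\eta\le C/\ell$.*

The proof is in Appendices A.1–A.3. Part (a) requires no sparsity. Since it bounds $\|H\|$, it also covers every sign pattern.

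For a finite design, put $\hat G=X^TX/m$ and
$$\Delta=\max_j\max_{\#A\le q}\ \sum_{k\in A}|\hat G_{jk}-G_{jk}| .$$
By Theorem 1 there is $c_0>0$ with $c_0/\ell\le\eta/16$ for every $S$ of size $q$. The only assumption on the sensors is that, for some normalization $m>0$,
$$\Delta\le c_0/\ell. \tag{3}$$
For instance, let the $(\theta_i,s_i)$ form a regular grid in $[0,\pi)\times[-N,N]$ and let $m=nr/N$. Then $\hat G$ is a Riemann sum for $G$, so (3) holds once the grid is fine enough. Section 3 gives an explicit $n$ for random sensors.

The relevant signal to noise ratio is
$$SNR=\frac{mM^2}{\sigma^2\|\hat G\beta^*\|_\infty}.$$
For flat images, $SNR\ge cT/\sqrt q$ by (5) below.

**Theorem 2.** *Assume (3), and either (G) or (P). Let*
$$\frac M8\le\lambda\le\frac M{4(\eta+\|e\|_\infty)} .$$
*Then the Lasso solution is unique and satisfies $\hat\beta(\lambda)=_s\beta^*$ with probability at least*
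$$1-4q^3\exp\{-c(\lambda\eta/M)^2SNR\}-2p\exp\{-c\,SNR\}.$$

The proof is in Appendix A.4. The choice $\lambda=M/8$ is allowed for every support. The next theorem shows that the resulting dose cannot be reduced.

**Theorem 3 (Necessary Conditions).** *Assume (3) and $q_0\le q\le p/40$.*

*(a) There is a support $S$ of size $q$ with the following property. Under (G) or (P), if $\beta^*=M\mathbf 1_S$ and $1\le T\le c\,\ell^2\sqrt q\log q$, then*
$$P\big[\text{for some }\lambda>0,\text{ some Lasso solution has }\hat\beta(\lambda)=_s\beta^*\big]\le \frac C{\log q}.$$

*(b) Under (P), suppose $T\le c\sqrt q\log q$. For every estimator there is a flat image of size $q$ and dose $T$ whose support it finds with probability at most $Cq^{-1/40}$.*

The proof is in Appendix A.5. The image in (a) has one isolated active pixel, which disappears unless $\lambda=O(M)$. It also has a few inactive pixels deep inside an active region, where the margin is $O(1/\ell)$. One of these enters the model unless $\lambda/\ell$ exceeds the noise.

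Thresholded filtered back-projection attains the bound in (b).

**Theorem 4.** *Assume (3), and either (G) or (P). Let $\tilde\beta=G^{-1}X^TY/m$. For every flat image, $\{j:\tilde\beta_j>M/2\}=S$ with probability at least*
$$1-4q^3\exp\{-cT/\sqrt q\}-2p\exp\{-cT\}.$$

The proof is in Appendix A.4. Theorems 1–4 give the following at once.

**Corollary 1.** *Let $p\to\infty$ with $\log^2p\le q\le p/40$ and $T\ge1$, and assume (3). Consider flat images of size $q$.*

*(a) Under (G) or (P), the Lasso with $\lambda=M/8$ is uniformly sign consistent if $T\ge C\ell^2\sqrt q\log q$. If $T\le c\,\ell^2\sqrt q\log q$, it fails on some image with probability tending to one, however $\lambda$ is chosen.*

*(b) Under (P), a uniformly sign consistent estimator exists if $T\ge C\sqrt q\log q$, and none exists if $T\le c\sqrt q\log q$.*

To compare with JRY, rescale the columns as they do. Their Theorem 1 has $\|\beta^*\|_2\max_i\|x_i(S)\|_2$ in place of $\|\hat G\beta^*\|_\infty$, where $x_i(S)$ is row $i$ of $X$ restricted to $S$. On the image of Theorem 3(a), this quantity is at least $cMq^{3/4}$. Their Theorem 1 then asks for a dose of order at least $\ell^2q^{3/4}\log p$, and their Corollary 1 asks for $\ell^2q^{7/4}\log p$.

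So the exponent of $q$ can be lowered to $1/2$ and no further, and $\log p$ can be replaced by $\log q$. The factor $\eta^{-2}\asymp\ell^2$ cannot be removed. The necessary conditions of JRY do not detect it, since they require either orthogonal active columns or failure of the Irrepresentable Condition.

## 3 Random Design

Now let the $(\theta_i,s_i)$ be independent and uniform on $[0,\pi)\times[-N,N]$, and put $m=nr/N$. The rows of $X$ are then i.i.d. and $E\hat G=G$.

**Theorem 5.** *If $n\ge Cq^{3/2}\ell^2\sqrt p\,\log p$, then (3) holds with probability at least $1-2/p$.*

The proof is in Appendix A.6. Conditioning on $X$ gives the next statement.

**Corollary 2.** *For such $n$, the conclusions of Corollary 1 hold under the random design.*

This includes cases with $n\ll p$. For example, $q=p^{1/8}$ needs $n$ of order $p^{15/16}\log p$. There the Lasso's dose exceeds the minimax dose by a factor of order $p^{1/4}$.

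## 4 Examples

**Example 1 (The Shape of the Image).** Let $S=\{k:|k|\le R\}$ with $3\le R\le N/10$. Appendix A.7 proves
$$\eta\ge cR^{-1/2},\qquad \|e\|_\infty\le CR^{-1/2}. \tag{4}$$
The margin is small, but a large penalty is affordable. With the largest $\lambda$ in Theorem 2, a dose of $C\sqrt q\log p$ suffices.

For $p/60\le q\le p/40$, the image in Theorem 3(a) is nearly such a disc. Apart from ties on the boundary circle, $\lceil q^{1/10}\rceil$ pixels are switched off and one distant pixel is switched on. These changes raise the required dose from $O(\sqrt p\log p)$ to order $p^{3/2}\log p$.

**Example 2 (Comparison to Homoscedastic Noise).** In the setting of Corollary 2, replace the errors by i.i.d. $N(0,\bar v)$ variables, where $\bar v=\sigma^2n^{-1}\sum_i\mu_i$. This is the matching rule in the simulations of JRY. Since $\sum_i\mu_i\le2Mmq$,
$$\operatorname{var}(X_j^T\epsilon/m)\le \frac{\sigma^2}{m}\cdot\frac{Mq}{\sqrt p}.$$
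The proof of Theorem 2 applies with $Mq/\sqrt p$ in place of $\|\hat G\beta^*\|_\infty$. A dose of $C\ell^2(q/\sqrt p)\log q$ therefore suffices for every flat image. This is smaller than the Poisson-like threshold by a factor of order $\sqrt{p/q}$. When $q=o(p)$, the agreement that JRY observed for Gaussian designs does not extend to tomography.

**Example 3 (Wide Strips).** Some restriction on $r$ is necessary. Let $r\ge1$, and let $S$ be the four neighbors of a pixel $j$. At distances $D\le2r$, (2) equals $1-D/(\pi r)$. Hence
$$(H\mathbf 1)_j=\frac{4\pi r-4}{4\pi r-2-2\sqrt2}>1,$$
and the Irrepresentable Condition fails with only four active pixels.

## 5 Conclusion

For a planar scanner with narrow strips, the Irrepresentable Condition always holds, so the Lasso finds any support when the dose is large enough. In the worst case that dose is larger than necessary by a factor of order $\min(q^2,p)$. No choice of penalty removes this loss.

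The results have three limits. The value $1/8$ and the number of sensors in Theorem 5 are not claimed to be optimal. The lower bound for all estimators is proved only under (P). Attenuation, scatter and three-dimensional scanners are not treated.

# Appendix

## A Proofs

Identify the image plane with $\mathbb R^2\times\{0\}\subset\mathbb R^3$, and write $B(x,t)$ for an open ball in $\mathbb R^3$. The facts (B1)–(B5) are stated in Appendix B.

### A.1 A maximum principle

Put $a=2r/\pi$. For $D=|j-k|\ge1$, a change of variables in (2) gives
$$G_{jk}=a\int_{-1}^1\frac{(1-|t|)\,dt}{\sqrt{D^2-4r^2t^2}}.$$
Consequently
$$\frac aD\le G_{jk}\le\frac{1.04\,a}D\le\frac1{10D},\qquad \sum_{k\in A}G_{jk}\le C\sqrt{\#A}\quad\text{for every }j\text{ and }A. \tag{5}$$
The matrix $G$ is the Gram matrix of the indicators in (1), viewed as functions of $(\theta,s)$. They are linearly independent, since the pixels have distinct projections for almost every $\theta$. So $G$ is positive definite.

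Let $\nu_k$ be the measure on the planar disc $D_k=\{|y-k|<r\}$ with density $(2\pi r)^{-1}(r^2-|y-k|^2)^{-1/2}$. This is Archimedes' density, familiar from the plank problem. Its integral along every chord is $1/(2r)$. Thus $\nu_k$ is a probability measure, and each of its projections is uniform on an interval of length $2r$. Define
$$u_k(x)=a\int\frac{d\nu_k(y)}{|x-y|},\qquad x\in\mathbb R^3 .$$
For $x$ in the plane, polar coordinates about $x$ give
$$u_k(x)=\frac1\pi\int_0^\pi1\{|\langle x-k,\omega_\theta\rangle|<r\}\,d\theta.$$
In particular $u_k\le1$ in the plane, and hence everywhere. Integrating against $\nu_j$ gives
$$G_{jk}=\int u_k\,d\nu_j . \tag{6}$$

For $|x|=t>|y|$, the average of $|x-y|^{-1}$ and $|x+y|^{-1}$ is an even convex function of the cosine of the angle between $x$ and $y$. Its extremes occur when that cosine is $0$ or $\pm1$. Since $\nu_k$ is symmetric about $k$,
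$$\frac a{\sqrt{t^2+r^2}}\le u_k(x)\le\frac{at}{t^2-r^2}\qquad\text{when }|x-k|=t>r. \tag{7}$$

For a set $A$ of pixels, let $\Omega_A=\mathbb R^3\setminus\bigcup_{k\in A}B(k,1/3)$.

**Lemma 1.** *Let $\kappa\ge0$, $\alpha\in\mathbb R^p$ and $A=\{k:\alpha_k<0\}$. Put $f=\kappa+\sum_k\alpha_ku_k$ and $F=\kappa\mathbf 1+G\alpha$. If $F_k\ge0$ for all $k\in A$, then $f\ge0$ on $\Omega_A$, and $F_j\ge0$ for all $j$.*

*Proof.* By (6), $F_j=\int f\,d\nu_j$. Also $D_j\subset\Omega_A$ when $j\notin A$. So it suffices to prove the claim about $f$.

The function $f$ is superharmonic near $\Omega_A$ and tends to $\kappa$ at infinity. Suppose its infimum on $\Omega_A$ is $-\zeta<0$. By (B1), the infimum is attained at a point $x_0$ with $|x_0-k|=1/3$ for some $k\in A$. Put
$$\tau_0=\frac{3a}{1-9r^2},\qquad \tau_1=\frac a{\sqrt{4/9+r^2}},\qquad v=f+\zeta+|\alpha_k|(u_k-\tau_1).$$
The terms in $u_k$ cancel, so $v$ is harmonic near the closure of $B(k,2/3)$. The boundary of this ball lies in $\Omega_A$, and $u_k\ge\tau_1$ there by (7). Hence $v\ge0$ in the ball. Moreover,
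$$v(x_0)\le|\alpha_k|(\tau_0-\tau_1),\qquad \int v\,d\nu_k=F_k+\zeta+|\alpha_k|(1-\tau_1)\ge|\alpha_k|(1-\tau_1).$$

By (B2) with $s=1/2$, $v(x_0)\ge\frac29v(k)$. By (B2) with $s\le3/16$ and the symmetry of $\nu_k$, $\int v\,d\nu_k\le\frac65v(k)$. Therefore
$$\tau_0-\tau_1\ge\tfrac5{27}(1-\tau_1).$$
Since $\tau_1\le3a/2<0.12$, the right side exceeds $0.162$. The left side increases with $r$, and at $r=1/8$ it equals
$$\frac1{4\pi}\Big(\frac{192}{55}-\frac{24}{\sqrt{265}}\Big)<0.161 .$$
This is a contradiction. ∎

### A.2 Proof of Theorem 1(a)

Vectors indexed by $S$ are extended by zero. For $y\ge0$, Lemma 1 with $\kappa=0$ and $\alpha=G_{SS}^{-1}y$ gives $Hy\ge0$. So $H$ has nonnegative entries.

Next let
$$f_S=1-\sum_{k\in S}e_ku_k .$$
Then $\int f_S\,d\nu_j$ equals $0$ for $j\in S$ and $\eta_j$ for $j\notin S$. Lemma 1 with $\kappa=1$ and $\alpha=-e$ shows that $f_S\ge0$ on $\Omega_S$ and $\eta_j\ge0$.

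Fix $k\in S$, and let $S'=S\setminus\{k\}$ and $h=G_{kS'}G_{S'S'}^{-1}$. By what was just proved, $h\ge0$ and $h\mathbf 1\le1$. By block inversion, row $k$ of $G_{SS}^{-1}$ is $(1,-h)/(1-hG_{S'k})$. The denominator lies in $[0.9,1]$ by (5). Thus $\|G_{SS}^{-1}\|\le3$ and
$$e_k\ge\eta_k(S\setminus\{k\})\ge0, \tag{8}$$
with the convention $\eta_k(\emptyset)=1$. In particular $f_S\le1$.

From $(Ge)_k=1$ we get $e_k\le1$ and $1\le\operatorname{cap}(S)\le q$. With (5), the same equation gives
$$\operatorname{cap}(S)\le D/a\qquad\text{whenever } D\ge\max(1,\operatorname{diam}S). \tag{9}$$
So $\operatorname{cap}(S)\le C\ell$.

It remains to bound the margin. Let $\phi(y)=f_S(y,1/3)\in[0,1]$. By (B3),
$$f_S(z,\tfrac13+t)=\frac t{2\pi}\int_{\mathbb R^2}\frac{\phi(y)\,dy}{(t^2+|y-z|^2)^{3/2}},\qquad t>0. \tag{10}$$
Hence $f_S(z,\frac13+t)/t$ is nonincreasing in $t$. At $t=\operatorname{cap}(S)$, we have $f_S(z,\frac13+t)\ge1-a\ge0.9$. Comparing with $t=1/6$ gives $f_S(z,1/2)\ge0.15/\operatorname{cap}(S)$.

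For $j\notin S$, $f_S$ is nonnegative and harmonic in $B(j,2/3)$. By (B2),
$$c\,\eta_j\le f_S(x)\le C\eta_j\qquad\text{for }|x-j|\le1/2. \tag{11}$$
Taking $x=(j,1/2)$ gives $\eta_j\ge c/\operatorname{cap}(S)$. ∎

Two more facts are needed below. First,
$$\eta_j(\tilde S)\le\eta_j(S)\qquad\text{if }S\subset\tilde S\text{ and }j\notin\tilde S. \tag{12}$$
To see this, apply Lemma 1 with $\kappa=0$ and $\alpha=e(\tilde S)-e(S)$. This vector can be negative only on $S$, where $G\alpha=0$.

Second, for $z\in\mathbb R^2$ and $t\ge1$,
$$\sum_{|k-z|\le2t}e_k\le Ct\,f_S(z,\tfrac13+t). \tag{13}$$
Indeed, $f_S(z,\frac13)\ge0$ implies
$$f_S(z,\tfrac13+t)\ge\sum_ke_k\big[u_k(z,\tfrac13)-u_k(z,\tfrac13+t)\big].$$
Every bracket is nonnegative. If $|k-z|\le2t$, the squared distance from $(z,\frac13)$ to a point of $D_k$ is at most $10t^2$, and raising the height by $t$ adds at least $t^2$. That bracket is then at least $a(10^{-1/2}-11^{-1/2})/t$.

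### A.3 Proof of Theorem 1(b)

The first lemma builds the shield from lattices that become sparser away from the origin.

**Lemma 2.** *There is a constant $C_0\ge1$ such that, for all large $\rho$, some $S_0\subset\{k\in\mathbb Z^2:|k|\le2\rho\}$ has the following properties. Its size is at most $C_0\rho$. At least $\rho^{2/5}$ lattice points $j\notin S_0$ satisfy $|j|\le\rho^{1/4}$ and $\eta_j(S_0)\le C/\rho$.*

*Proof.* Let $\delta\in(0,1/10]$ be chosen below. Until then, no constant depends on $\delta$. Let $I$ be the largest integer with $4^I\le\delta\rho$. For $1\le i\le I$, put $d_i=2^i$ and $t_i=3^{i-I}\rho$. Define
$$S_0=\bigcup_{i=1}^I\{k\in d_i\mathbb Z^2:|k|\le2t_i\}.$$
Since $d_i^2/t_i\le\delta(3/4)^{I-i}$,
$$\sum_i d_i^2/t_i\le4\delta,\qquad d_i\le t_i/20. \tag{14}$$
Also $\#S_0\le25\sum_it_i^2/d_i^2\le45\rho^2/4^I\le180\rho/\delta$.

Let $f,\phi,e$ belong to $S_0$. Put $A_1=\{|y|\le t_1\}$ and $A_i=\{t_{i-1}<|y|\le t_i\}$ for $i\geq 2$, and define
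$$w_i=\int_{A_i}\phi,\qquad \Psi=\sum_iw_i/t_i^3 .$$

*Step 1: one cell.* Let $Q$ be a square of side $d_i$, centered at $k\in d_i\mathbb Z^2$, that meets $A_i$. Then $k\in S_0$. Every other point of $S_0$ is at distance at least $d_i/2$ from $k$. This is clear for $i\le2$. For $i\ge3$, a closer point would have norm greater than $t_{i-1}-\frac32d_i>2t_{i-2}$. It would then lie in $d_{i-1}\mathbb Z^2$, which is impossible.

It follows that $v=f+e_ku_k$ is harmonic near the closure of $B(k,d_i/3)$, and that the boundary of this ball lies in $\Omega_{S_0}$. So $v\ge0$ in the ball. Since $\int v\,d\nu_k=e_k$, (B2) gives
$$f(k,d_i/4)\le v(k,d_i/4)\le Ce_k.$$
Now use (10) with $t=d_i/4-1/3\in[d_i/12,d_i/4]$ to obtain $\int_Q\phi\le Cd_i^2e_k$.

*Step 2: all scales.* Sum over the squares that meet $A_i$ and apply (13). This gives
$$w_i\le Cd_i^2t_i\,f(0,\tfrac13+t_i).$$
Split the integral in (10) over $A_1,\dots,A_I$ and $\{|y|>\rho\}$, using $\phi\le1$ on the last set. This gives $f(0,\frac13+t_i)\le Ct_i(\Psi+1/\rho)$. Hence
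$$w_i\le C_1d_i^2t_i^2(\Psi+1/\rho).$$
Divide by $t_i^3$ and sum. By (14), $\Psi\le4\delta C_1(\Psi+1/\rho)$. Fix $\delta=\min(1/10,1/(8C_1))$. Then $\Psi\le1/\rho$, and so $w_1\le Ct_1^2/\rho$.

*Step 3: the center.* By (11), $\eta_j\le C\int_{|y-j|\le1/3}\phi$ for $j\notin S_0$. So the sum of $\eta_j$ over $j\notin S_0$ with $|j|\le t_1-1$ is at most $Ct_1^2/\rho$. Because $S_0\subset2\mathbb Z^2$, there are at least $2t_1^2$ such points when $t_1$ is large. At least $t_1^2$ of them have $\eta_j\le C/\rho$. Finally, $t_1\asymp\rho^{1-\log_43}$ and $1/5<1-\log_43<1/4$. ∎

The next lemma contains Theorem 1(b).

**Lemma 3.** *If $q_0\le q\le p/40$, there are a set $S$ of $q$ pixels, a pixel $k_0\in S$, and a set $J\subset S^c$ of $K=\lceil q^{1/10}\rceil$ pixels such that:*

1. *$\eta_j\le C/\ell$ for all $j\in J$;*
2. *$e_{k_0}\ge1/2$;*
3. *every strip that contains a pixel of $J$ contains at least $c\sqrt q$ pixels of $S$.*

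*Proof.* Apply Lemma 2 with $\rho=\min(q/(2C_0),N/30)$. Then $\rho\asymp\ell\ge\sqrt q$, so we can choose $J$ among the points that it supplies. These have norm at most $q^{1/4}$.

Let $k_0$ be a corner pixel. Start from $S_0\cup\{k_0\}$ and add pixels outside $J$, in order of distance from the origin, until there are $q$. Call the result $S$. At least $q/2-1$ pixels are added. By counting lattice points, $S\cup J$ contains every pixel of norm at most $\sqrt q/4$, and $S\setminus\{k_0\}$ lies within $N/10$ of the origin.

Property 1 follows from (12). The distance from $k_0$ to the rest of $S$ is at least $N/2$. By (5), (8) and (9),
$$e_{k_0}\ge1-\frac{N}{5a}\cdot\frac{1.04\,a}{N/2}\ge\frac12 .$$

For property 3, fix $\theta$ and let $L=\lfloor\sqrt q/8\rfloor$. The points of $\{1,\dots,L\}^2$ project onto $\omega_\theta$ within an interval of length $\sqrt2L$. At least $rL/2$ of them project into one interval of length $r$. Subtract from these the one with the smallest projection. This gives at least $rL/2$ integer vectors $z$ with $|z|\le\sqrt2L$ and $0\le\langle z,\omega_\theta\rangle\le r$.

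A strip with angle $\theta$ that contains $j\in J$ contains either all the points $j+z$ or all the points $j-z$. These have norm at most $\sqrt q/4$, so all but at most $K$ of them lie in $S$. ∎

### A.4 Proofs of Theorems 2 and 4

Define $\hat H$ and $\hat e$ from $\hat G$ as $H$ and $e$ were defined from $G$, and let $\mathcal E=\hat G-G$. By (3), $\Delta\le\eta/16\le1/16$. We have
$$\hat e-e=-\hat G_{SS}^{-1}\mathcal E_{SS}\,e,\qquad \hat H-H=(\mathcal E_{S^cS}-H\mathcal E_{SS})\hat G_{SS}^{-1}.$$
Together with Theorem 1 and a Neumann series, these give
$$\|\hat G_{SS}^{-1}\|\le4,\qquad\|\hat e-e\|_\infty\le4\Delta,\qquad\|\hat H-H\|\le8\Delta,\qquad\|\hat H\|\le\tfrac32 . \tag{15}$$

Let $Z=X^T\epsilon/m$ and $W=Z_{S^c}-\hat HZ_S$. The KKT conditions take the following form (Wainwright, 2009; JRY, Lemma 1). Some Lasso solution satisfies $\hat\beta(\lambda)=_s\beta^*$ if and only if, coordinatewise,
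$$\beta^*_S+\hat G_{SS}^{-1}Z_S-\lambda\hat e>0\qquad\text{and}\qquad|W+\lambda\hat H\mathbf 1|\le\lambda. \tag{16}$$
If the second inequality is strict, that solution is the only one.

The variable $mZ_j/\sigma^2$ is a centered Gaussian or Poisson variable with variance $m(\hat G\beta^*)_j/\sigma^2$. By (B4), if $(\hat G\beta^*)_j\le b$ and $0<t\le b$, then
$$P[|Z_j|\ge t]\le2\exp\{-mt^2/(3\sigma^2b)\}. \tag{17}$$

Call a pixel *near* if it is within $q/5$ of $S$, and *far* otherwise. There are at most $2q^3$ near pixels. By (5), a far pixel has $\sum_{k\in S}G_{jk}\le1/2$, and hence $\eta_j\ge1/2$.

*Proof of Theorem 2.* Consider the event that $|Z_j|<\lambda\eta/5$ at every near pixel and $|Z_j|<M/80$ at every far pixel. Both thresholds are at most $M/20\le\|\hat G\beta^*\|_\infty$. By (17), the event has at least the stated probability.

On this event, $\|\hat G_{SS}^{-1}Z_S\|_\infty\le M/5$. Also $\lambda\hat e_k\le\lambda(e_k+\eta/4)\le M/4$. So the first part of (16) holds.

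For each $j\notin S$ we have $|Z_j|<\lambda\eta_j/5$, so $|W_j|<\lambda\eta_j/2$ by (15). Moreover $|(\hat H\mathbf 1)_j|\le1-\eta_j+8\Delta\le1-\eta_j/2$. So the second part of (16) holds strictly. ∎

*Proof of Theorem 4.* We have $\tilde\beta-\beta^*=G^{-1}(\mathcal E\beta^*+Z)$. Theorem 1(a), applied to the whole grid, gives $\|G^{-1}\|\le3$. If $\|Z\|_\infty\le M/10$, then
$$\|\tilde\beta-\beta^*\|_\infty\le3(M/16+M/10)<M/2 .$$
Apply (17) with $b=CM\sqrt q$ at near pixels and $b=M$ at far pixels. ∎

### A.5 Proof of Theorem 3

Take $S,k_0,J$ from Lemma 3, and let $P$ be the law of $Y$ when $\beta^*=M\mathbf 1_S$. Put
$$\gamma^2=\sigma^2M\sqrt q/m=M^2\sqrt q/T .$$
By (3) and (5), every $Z_j$ has standard deviation at most $C\gamma$.

For $j\in J$ and $\tau>0$, let $P_j$ be the law obtained by changing the mean of $Y$ to $\mu+\tau X_j$. Under (G), the variances are left unchanged. Under (P), the law remains scaled Poisson. Let $L_j=dP_j/dP$. In both models, a direct calculation gives
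$$E_P[L_jL_k]=\exp\Big\{\frac{\tau^2}{\sigma^2}\sum_{i:X_{ij}X_{ik}=1}\frac1{\mu_i}\Big\}.$$
Every $\mu_i$ in this sum is at least $cM\sqrt q$, by property 3. So
$$E_P[L_jL_k]\le\exp\{\Lambda\hat G_{jk}\},\qquad\Lambda=C\tau^2/\gamma^2.$$
Fix $c_1>0$ so small that
$$\tau\le c_1\gamma\sqrt{\log q}\quad\Longrightarrow\quad\exp\{2\Lambda\}\le q^{1/40}. \tag{18}$$

**Part (a).** Take $\tau=c_1\gamma\sqrt{\log q}$ and $\bar P=K^{-1}\sum_{j\in J}P_j$. We have $0\le\hat G_{jk}\le2$, and by convexity $\exp\{\Lambda x\}-1\le x\exp\{2\Lambda\}$ on $[0,2]$. By (3) and (5),
$$\chi^2(\bar P,P)\le\frac{q^{1/40}}{K^2}\sum_{j,k\in J}\hat G_{jk}\le Cq^{1/40}K^{-1/2}\le Cq^{-1/40}.$$
So the total variation distance between $\bar P$ and $P$ is at most $Cq^{-1/80}$.

Let $\hat H_j$ be row $j$ of $\hat H$. The vector $X_j-X_S\hat H_j^T$ is orthogonal to the active columns, so
$$W_j=(X_j-X_S\hat H_j^T)^TY/m$$
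is a function of the data. By (5) and (15), its mean under $P_j$ is
$$\tau(\hat G_{jj}-\hat H_j\hat G_{Sj})\ge\tau\big[1-\Delta-\tfrac32(\tfrac1{10}+\Delta)\big]\ge\tau/2 .$$
Its variance under $P_j$ is at most $C(\gamma^2+\sigma^2\tau/m)$. Since $T\ge1$,
$$\frac{\sigma^2}{m\tau}=\frac1{c_1q^{1/4}\sqrt{T\log q}}\le\frac C{\log q}.$$
Chebyshev's inequality gives $P_j[W_j\le\tau/4]\le C/\log q$. Averaging over $j$ and passing from $\bar P$ to $P$,
$$P\Big[\max_{j\in J}W_j\le\tau/4\Big]\le C/\log q. \tag{19}$$

Now let $\xi=(\hat G_{SS}^{-1}Z_S)_{k_0}$. By (15) and Chebyshev's inequality, $P[|\xi|>\ell\gamma]\le C/\ell^2$. Suppose that $|\xi|\le\ell\gamma$ and that (16) holds for some $\lambda>0$.

Property 2 and (15) give $\hat e_{k_0}\ge1/4$. So the first part of (16) forces $\lambda\le4(M+\ell\gamma)$. For $j\in J$, the second part of (16) and property 1 then give
$$W_j\le\lambda(\eta_j+8\Delta)\le C(M/\ell+\gamma)=C\gamma\Big[\Big(\frac T{\ell^2\sqrt q}\Big)^{1/2}+1\Big].$$
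If $T\le c\,\ell^2\sqrt q\log q$ with $c$ small, and $q_0$ is large, the right side is at most $\tau/4$. By (19), the probability of success is at most $C/\ell^2+C/\log q$. Since $\ell^2\ge q$, this proves (a).

**Part (b).** Make the construction above with $q-1$ in place of $q$, and take $\tau=M$. Under (P), $P_j$ is exactly the law of the data for the flat image on $S\cup\{j\}$, which has size $q$. If $T\le c\sqrt q\log q$ with $c$ small, then (18) applies, so $E_PL_j^2\le q^{1/40}$.

Let $\mathcal A_j$ be the event that a given estimator returns $S\cup\{j\}$. These events are disjoint. By the Cauchy–Schwarz inequality,
$$\frac1K\sum_{j\in J}P_j[\mathcal A_j]\le\frac{q^{1/80}}K\sum_{j\in J}P[\mathcal A_j]^{1/2}\le q^{1/80}K^{-1/2}\le Cq^{-1/40}.\qquad∎$$

### A.6 Proof of Theorem 5

The variable $m\hat G_{jk}$ is binomial with mean $mG_{jk}$. By (B4) and a union bound, with probability at least $1-2/p$,
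$$|\hat G_{jk}-G_{jk}|\le\sqrt{\frac{6G_{jk}\log p}m}+\frac{2\log p}m\qquad\text{for all }j,k.$$
If $\#A\le q$, then (5) and the Cauchy–Schwarz inequality give $\sum_{k\in A}G_{jk}^{1/2}\le Cq^{3/4}$. Hence
$$\Delta\le Cq^{3/4}\sqrt{\log p/m}+2q\log p/m .$$
This is at most $c_0/\ell$ when $m=nr/\sqrt p\ge Cq^{3/2}\ell^2\log p$. ∎

### A.7 Proof of (4)

Let $g_b$ and $V_b$ be as in (B5), and put $\psi_b(L)=\frac2\pi\arccos\frac b{b+L}$. By (B5), $1-V_b\le\psi_b(L)$ within distance $L$ of the disc of radius $b$. Equality holds at points of the plane at distance exactly $L$.

*The margin.* The function $f_S-1+V_R+\psi_R(1/3)$ is superharmonic near $\Omega_S$. It is nonnegative on $\partial\Omega_S$ and at infinity, hence on $\Omega_S$ by (B1). So, at points of the plane with $|y|\ge R+7/8$,
$$f_S(y)\ge\psi_R(7/8)-\psi_R(1/3)\ge cR^{-1/2}.$$
This bounds $\eta_j$ when $|j|\ge R+1$.

If $R<|j|<R+1$, let $y=j+j/|j|$. The function $f_S$ is nonnegative and harmonic on the union of $B(j,2/3)$, $B(y,2/3)$ and the half-space above height $1/3$. A bounded number of applications of (B2) gives $\eta_j\ge cf_S(y)\ge cR^{-1/2}$.

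*The vector $e$.* Let $b=R-1$, and let $Q_k$ be the unit square centered at $k$. Put $\alpha_k=a^{-1}\int_{Q_k}g_b$, which vanishes outside $S$, and let $\tilde V=\sum_k\alpha_ku_k$. Thus $\tilde V$ is obtained from $V_b$ by moving the mass of each $Q_k$ onto $D_k$.

The square $Q_k$ contributes at most
$$C\,[R(1+R-|k|)]^{-1/2}\,(1+|x-k|)^{-2}$$
to $|\tilde V(x)-V_b(x)|$. For $|x-k|\ge2$, this follows from the mean value theorem, since the mass of $Q_k$ is at most $C[R(1+R-|k|)]^{-1/2}$. For $|x-k|<2$, bound the two potentials separately. For the first, use $u_k\le1$. For the second, use $g_b(y)\le C[R(b-|y|)]^{-1/2}$ and integrate first along circles about the origin. This leaves a logarithmic singularity, which is integrable against the inverse square root.

Group the pixels into rings by $t=\lfloor R-|k|\rfloor$. A ring has at most $CL$ pixels in any ball of radius $L\ge1$. With $t_x=R-|(x_1,x_2)|$, Hölder's inequality with exponents $3$ and $3/2$ gives
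$$|\tilde V(x)-V_b(x)|\le CR^{-1/2}\sum_{t\ge0}\frac{(1+t)^{-1/2}}{1+|t-t_x|}\le CR^{-1/2}=:\zeta .$$

In particular $\tilde V\le1+\zeta$. So Lemma 1 applies with $\kappa=\zeta$ and coefficients $e-\alpha$. It gives
$$f_S\le1-\tilde V+\zeta\le1-V_b+2\zeta\qquad\text{on }\Omega_S.$$
For $k\in S$, (13) with $t=1$ now yields
$$e_k\le Cf_S(k,4/3)\le C(\psi_b(3)+2\zeta)\le CR^{-1/2}.\qquad∎$$

## B Some Standard Results

For (B1)–(B3) see Armitage and Gardiner (2001). For (B4) see Boucheron, Lugosi and Massart (2013). For (B5) see Jackson (1999, Chapter 3).

**(B1)** The Newton potential of a finite positive measure with compact support is superharmonic on $\mathbb R^3$ and harmonic off the support. A superharmonic function is lower semicontinuous. If it attains its infimum inside a connected open set, it is constant there.

**(B2)** If $v\ge0$ is harmonic in $B(0,R)\subset\mathbb R^3$ and $|x|=sR$ with $s<1$, then
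$$v(x)\ge\frac{1-s}{(1+s)^2}\,v(0),\qquad\frac{v(x)+v(-x)}2\le\frac{1+3s^2}{(1-s^2)^2}\,v(0).$$
The first bound is Harnack's inequality. For the second, the Poisson kernel $(1-s^2)(1-2su+s^2)^{-3/2}$ is convex in the cosine $u$, so its even part is largest at $u=1$.

**(B3)** A bounded harmonic function on a half-space, continuous up to the boundary, is the Poisson integral of its boundary values, as in (10).

**(B4)** Let $U$ be Gaussian with variance at most $v$, or Poisson or binomial with mean at most $v$. Then
$$P[|U-EU|\ge x]\le2\exp\{-x^2/(2v+2x/3)\}.$$

**(B5)** The density $g_b(y)=\pi^{-2}(b^2-|y|^2)^{-1/2}$ on the planar disc of radius $b$ has Newton potential
$$V_b(x)=\frac2\pi\arcsin\frac{2b}{d_+(x)+d_-(x)},$$
where $d_+$ and $d_-$ are the largest and smallest distances from $x$ to the rim.
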